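# How Much Can Population Outcomes Improve the Generalization of Experimental Results? Sharp Local Bounds When Treatment Is Unrecorded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcomes recorded in a target population can sharpen estimates of the population average treatment effect (PATE) from an experiment. Post-residualized weighting uses them to predict experimental outcomes, so its variance cannot fall below a floor set by the unpredictable variation. We determine how far any estimator can go below this floor when the population mixes treated and untreated units and records neither who was treated nor how many. We assume a finite-valued outcome, known sampling weights, and a known population distribution. We study local asymptotic minimax risk where outcome probabilities are positive, uptake is partial, and treatment changes the outcome distribution. If uptake may be confounded, however slightly, the floor cannot be broken. If uptake is ignorable within strata, we find the exact minimax constant for any number and sizes of strata, provided no single weight dominates. Exactly unbiased estimators attain it to arbitrary accuracy. The constant is a conditional variance in a Poisson contingency table. For outcomes with at least three values it is generically below the floor, and it can be an arbitrarily small fraction of it. With $d$ continuous covariates and smoothness $\beta$, the whole gain is available when $\beta>d/4$ and none of it when $\beta<d/4$.

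## 1 Introduction

Experiments are rarely run on the population to which a policy will apply. Weighting corrects for the difference (Cole and Stuart, 2010), but often at a large cost in precision. Huang, Egami, Hartman and Miratrix (2021) recover some of this precision from outcomes recorded in the population. Their post-residualized weighting estimator fits a predictive model to the population data and then weights the experimental residuals. They note that the population outcomes may come from both treated and untreated units, and their method needs no treatment labels.

Prediction can only remove variation that the covariates explain. The remainder is a variance floor shared by post-residualized weighting, augmented weighting (Dahabreh et al., 2019), and prediction-powered generalization (Demirel et al., 2024). External units with *known* treatment status can lower such floors (Li et al., 2023; Li and Luedtke, 2023). Wen and Sarvet (2025) allow treatment to be unrecorded, but require a measured exposure that mediates its effect. We ask what the population outcomes are worth on their own.

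Suppose that uptake of treatment in the population is ignorable within strata. Each stratum's outcome distribution then lies on the line segment joining its treated and control distributions. Its position on the segment is unknown and may differ in every stratum. In a small stratum, the experiment cannot estimate that position consistently. The restriction is nevertheless useful, because collinearity is a polynomial equation that small groups of experimental units can estimate without bias.

Our main result is the exact value of this restriction. For a finite-valued outcome, known weights, and the regularity conditions of Section 2, the local minimax mean squared error is asymptotically

$$\frac1n\sum_j \tilde F_j\,w_j^2\,V(\omega_j,\,n\tilde F_j).$$

Here $n$ is the size of the experiment, $\tilde F_j$ is the experimental share of stratum $j$, $w_j$ is its weight, and $\omega_j$ describes its outcomes and uptake. The lower bound covers all estimators, and the number of strata is unrestricted. The function $V$ starts at the residual floor for very small strata and falls to the classical efficiency bound for large ones. We evaluate it exactly. For weak effects, it removes the fraction $1-(1-e^{-s})/s$ of the removable variance, where $s$ measures the signal in one stratum.

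Several ingredients come from earlier work. A single stratum is the three-sample mixture model of Hall and Titterington (1984) and Qin (1999), and our large-stratum endpoint is a routine efficiency calculation in that model. Many small strata give an incidental parameter problem (Neyman and Scott, 1948), for which Bonhomme (2012) constructs moments free of the incidental parameters. We use the variance duality of Barankin (1949) in the kernel form of Parzen (1959). Related dualities underlie the minimax bounds of Polyanskiy and Wu (2019).

The closest analysis is that of Escanciano and Terschuur (2026). They minimize variance over a moment and a pairwise correction, and find in a binary choice model that extra information is used only in well-populated cells. For the mixture problem we solve the optimization over corrections of all orders and prove a matching bound for all estimators. We also show that pairwise corrections fall short of this bound.

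Section 2 gives the notation and the residual floor. Section 3 introduces the estimator. Section 4 gives the lower bounds and evaluates them, and Section 5 extends the analysis to continuous covariates. All proofs are in the Supplementary Materials.

## 2 Existing Estimators and Their Variance Floor

### 2.1 Setup

The covariate $X$ takes values in strata $j=1,\dots,J$. Stratum $j$ has share $F_j>0$ in the population and $\tilde F_j$ in the experiment. Both shares are known. Write

$$w_j=F_j/\tilde F_j,\qquad r_j=n\tilde F_j,\qquad W=\sum_j\tilde F_jw_j^2\ \ge 1 .$$

Thus $r_j$ is the expected number of experimental units in stratum $j$. The stratification may change with $n$.

The potential outcomes $Y(1),Y(0)$ take values in a fixed set $\mathcal Y\subset\mathbb R$ of size $K\ge2$. Let $f_{tj}$ be the probability vector of $Y(t)$ in stratum $j$ of the population, with mean $\mu_{tj}$ and variance $\sigma_{tj}^2$. The PATE is $\tau=\sum_jF_j(\mu_{1j}-\mu_{0j})$.

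The experiment consists of $n$ i.i.d. units $(X_i,T_i,Y_i)$ with $Y_i=Y_i(T_i)$. A population record is $(X,Y(D))$, where the treatment $D\in\{0,1\}$ is not recorded. Let $m_j$ be the distribution of $Y(D)$ in stratum $j$. We treat the $m_j$ as known. Our lower bounds therefore also hold for an independent population sample of any size.

### 2.2 Assumptions

**Assumption 1 (Generalizability).** In the experiment, $T$ is independent of $(X,Y(1),Y(0))$, and $p=\Pr(T=1)\in(0,1)$ is fixed and known. The potential outcomes have the same distribution given $X$ in the experiment and the population. Every $\tilde F_j$ is positive.

These are the identifying assumptions of Huang et al. (2021). We write $p_1=p$ and $p_0=1-p$. The next assumption is additional.

**Assumption 2 (Ignorable Uptake).** In the population, $D$ is independent of $(Y(1),Y(0))$ given $X$.

The uptake rates $\lambda_j=\Pr(D=1\mid X=j)$ are unknown and unrelated across strata. With $\Delta_j=f_{1j}-f_{0j}$, Assumption 2 gives

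$$f_{1j}=m_j+(1-\lambda_j)\Delta_j,\qquad f_{0j}=m_j-\lambda_j\Delta_j. \tag{1}$$

A stratum is thus described by a triple $\omega=(m,\lambda,\Delta)$. Call the triple *regular* if $f_1$ and $f_0$ are strictly positive, $0<\lambda<1$, and $\Delta\ne0$. The average effect may be zero. The distance between two triples is their largest coordinate difference. We measure risk near a *reference model* $(\omega_1,\dots,\omega_J)$.

**Assumption 3 (Regularity).** The reference triples lie in a fixed compact set $\Omega$ of regular triples, and $\max_jw_j^2/(nW)\to0$.

This allows unbounded weights and $W\to\infty$. Let $\mathcal N_\varepsilon$ be the set of models satisfying Assumptions 1–2 whose triples are regular, have the reference $m_j$, and are at distance less than $\varepsilon$ from the reference triples. The local minimax risk is

$$R_n(\varepsilon)=\inf_{\hat\tau}\ \sup_{\mathcal N_\varepsilon}\ \mathbb E(\hat\tau-\tau)^2 .$$

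The infimum is over all estimators, including biased ones and ones that depend on the reference model.

**Example: Job Training.** A program is offered by lottery within counties, and an administrative file reports earnings brackets for all eligible residents. The file does not identify participants, and county enrollment rates are unavailable. If the lottery determines participation, Assumption 2 holds with unknown $\lambda_j$.

### 2.3 Estimation of the PATE

For a residualizing model $g(X)$, Huang et al. (2021) obtain the scaled asymptotic variance

$$\sum_{t=0,1}p_t^{-1}\,\mathbb E\big[w_X^2\{Y(t)-g(X)-c_t\}^2\big],$$

where the expectation is over the experiment and the $c_t$ are centering constants. Their regression-adjusted estimators have variances of the same form when they adjust for functions of $X$. Conditioning on $X$ shows that none of these variances is below $n\mathcal V_n^{\rm res}$, where

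$$\mathcal V_n^{\rm res}=\frac1n\sum_j\tilde F_jw_j^2V_{\rm res}(\omega_j),\qquad V_{\rm res}=\frac{\sigma_1^2}{p_1}+\frac{\sigma_0^2}{p_0}. \tag{2}$$

We call this the *residual floor*. Augmented weighting with the true stratum means attains it.

## 3 Mixture-Corrected Weighting

### 3.1 Setup

Consider one stratum and drop its index. Let $\mathcal H=\{z\in\mathbb R^{\mathcal Y}:\sum_yz(y)=0\}$, and set

$$\theta=(a,b)=(f_1-m,\ m-f_0)\in\mathcal H^2,\qquad \psi(a,b)=\sum_y y\,\{a(y)+b(y)\}.$$

The stratum's average effect is $\psi(\theta)$. By (1), $\theta$ lies in the cone

$$\mathcal C=\{((1-\lambda)z,\ \lambda z):\lambda\in\mathbb R,\ z\in\mathcal H\}.$$

An *extension* is a polynomial $P$ on $\mathcal H^2$ that equals $\psi$ on $\mathcal C$. For example, for any $h,g\in\mathbb R^{\mathcal Y}$, the determinant

$$C_{h,g}(a,b)=(h^\top a)(g^\top b)-(g^\top a)(h^\top b) \tag{3}$$

vanishes on $\mathcal C$, so $\psi-C_{h,g}$ is an extension. All extensions describe the same effect, but some can be estimated more precisely than others.

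To measure this, give $\mathcal H^2$ the Fisher inner product

$$\langle(a,b),(a',b')\rangle=G_1(a,a')+G_0(b,b'),\qquad G_t(z,z')=p_t\sum_y\frac{z(y)z'(y)}{f_t(y)} .$$

Let $\|\nabla^kP\|^2$ be the sum of squares of all ordered $k$th partial derivatives in orthonormal coordinates. For $r>0$ define

$$Q_{\omega,r}(P)=\sum_{k\ge1}\frac{\|\nabla^kP(\theta)\|^2}{k!\,r^{k-1}},\qquad V(\omega,r)=\inf_{\text{extensions }P}Q_{\omega,r}(P). \tag{4}$$

The choice $P=\psi$ gives $Q_{\omega,r}(\psi)=V_{\rm res}(\omega)$. Our benchmark is

$$\mathcal V_n=\frac1n\sum_j\tilde F_jw_j^2\,V(\omega_j,r_j).$$

### 3.2 Mixture-Corrected Estimators

The estimator is built in three steps.

1. Choose a working triple $\omega_j$ for each stratum, using the known $m_j$.
2. Choose an extension $P_j$ with small $Q_{\omega_j,r_j}(P_j)$. For a given degree, this is a finite least squares problem.
3. Residualize the indicator vector $e_i\in\mathbb R^{\mathcal Y}$ of each experimental outcome against the working distributions:

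$$Z_{ij}=\frac{\mathbf 1\{X_i=j\}}{\tilde F_j}\left(\frac{T_i}{p_1}(e_i-f_{1j}),\ -\frac{1-T_i}{p_0}(e_i-f_{0j})\right).$$

**Definition 1 (Mixture-Corrected Estimator).** Let the $P_j$ have degree at most $L\le n$, and write $(n)_k=n!/(n-k)!$. With $\theta_j$ taken from the working model, define

$$\hat\tau^{\rm mix}=\sum_jF_j\sum_{k=0}^{L}\frac1{k!\,(n)_k}\sum_{i_1,\dots,i_k\text{ distinct}}\nabla^kP_j(\theta_j)[Z_{i_1j},\dots,Z_{i_kj}].$$

When $P_j=\psi$, this is augmented weighting. The higher terms involve pairs, triples, and larger groups of experimental units from the same stratum.

### 3.3 Unbiasedness

As with post-residualized weighting, validity does not depend on the working model.

**Theorem 1 (Unbiasedness).** *Under Assumptions 1–2, $\mathbb E\,\hat\tau^{\rm mix}=\tau$ for all working triples and extensions chosen independently of the experiment, whatever the uptake rates.*

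### 3.4 Efficiency Gains

Precision does depend on the working model, which we now take as the reference model.

**Theorem 2 (Attainable Variance).** *Under Assumptions 1–3, for every $\gamma>0$ there are $\varepsilon>0$ and extensions, of degree bounded independently of $n$ and $J$, such that*

$$\limsup_{n\to\infty}\ \sup_{\mathcal N_\varepsilon}\ \frac{\operatorname{Var}(\hat\tau^{\rm mix})}{\mathcal V_n}\le1+\gamma .$$

To describe the gain, let $\operatorname{Var}_t$ denote variance under $f_t$, and define

$$V_{\rm mix}(\omega)=\min_{h:\,h^\top\Delta=0}\left[\frac{\operatorname{Var}_1\{Y-\lambda h(Y)\}}{p_1}+\frac{\operatorname{Var}_0\{Y+(1-\lambda)h(Y)\}}{p_0}\right].$$

**Proposition 1 (When the Floor Is Broken).** *For regular $\omega$, the function $V(\omega,r)$ is nonincreasing in $r$. It tends to $V_{\rm res}$ as $r\to0$ and to $V_{\rm mix}>0$ as $r\to\infty$. If the vector*

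$$y\mapsto\frac{\lambda}{p_1}f_1(y)(y-\mu_1)-\frac{1-\lambda}{p_0}f_0(y)(y-\mu_0) \tag{5}$$

*is a multiple of $\Delta$, then $V(\omega,r)=V_{\rm res}$ for all $r$. Otherwise $V(\omega,r)<V_{\rm res}$ for all $r>0$. The first case always holds when $K=2$. When $K\ge3$, it holds only on a Lebesgue null set of $(f_1,f_0,\lambda)$.*

Thus the restriction does nothing for a binary employment outcome. For earnings brackets it generically helps, even with only a few experimental units per stratum.

**Remark.** Theorems 1 and 2 do not require exact knowledge of the $m_j$. A modified estimator has the same properties when we observe $N\ge n$ independent population records, the shares remain known, and $N\min_jw_j/n\to\infty$. See Section A.3. □

## 4 Lower Bounds for All Estimators

### 4.1 Optimality

No other use of the population outcomes improves on Theorem 2.

**Theorem 3 (Lower Bound).** *Under Assumptions 1–3, for every $\varepsilon>0$,*

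$$\liminf_{n\to\infty}\ R_n(\varepsilon)/\mathcal V_n\ge1 .$$

*With Theorem 2, both the lower and the upper limit of $R_n(\varepsilon)/\mathcal V_n$ therefore tend to $1$ as $\varepsilon\to0$.*

There is no condition on the stratum sizes. They may vanish, stay bounded, or diverge, and all three can occur in the same study.

### 4.2 Evaluating the Bound

Although (4) ranges over polynomials of all degrees, it has an exact solution. Choose a basis $z_1,\dots,z_{K-1}$ of $\mathcal H$ that is orthogonal for both $G_1$ and $G_0$. Write

$$g_{tl}=G_t(z_l,z_l),\quad c_l=\sum_y y\,z_l(y),\quad \Delta=\sum_l\delta_lz_l,\quad \alpha_1=1-\lambda,\quad\alpha_0=\lambda .$$

**Theorem 4 (Exact Formula).** *Let $\omega$ be regular, and suppose every $\delta_l\neq0$. Form a $2\times(K-1)$ table of independent counts $M_{tl}\sim\mathrm{Poisson}(r\,g_{tl}\alpha_t^2\delta_l^2)$, and let $S=\sum_{t,l}c_lM_{tl}/(g_{tl}\alpha_t\delta_l)$. Then*

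$$V(\omega,r)=V_{\rm res}(\omega)-\frac1r\,\mathbb E\operatorname{Var}(S\mid\text{row and column totals}).$$

*If some $\delta_l$ vanish, $V$ is the limit of this expression as they tend to zero with the other quantities held fixed.*

The table is a mathematical device and is not observed. Its likelihood ratios have the same inner products as those of the mixture model. Unlike the mixture model, it is log-linear, so its margins are complete and sufficient.

A closed form follows, with an error factor that tends to one as the two arms approach each other. Let $\sigma^2$ be the variance of $Y$ under $m$, and set

$$\chi^2=\sum_y\frac{\Delta(y)^2}{m(y)},\quad \rho^2=\frac{(\mu_1-\mu_0)^2}{\sigma^2\chi^2},\quad v=p(1-p)+(p-\lambda)^2,\quad s=r\,v\,\chi^2 .$$

**Corollary 1 (Weak Effects).** *If $\omega$ is regular and $\Lambda^{-1}\le f_t(y)/m(y)\le\Lambda$ for all $t$ and $y$, then $\Lambda^{-2}\le V(\omega,r)/\bar V(r)\le\Lambda^2$ for every $r>0$, where*

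$$\bar V(r)=\frac{\sigma^2}{p(1-p)}\left[1-(1-\rho^2)\cdot\frac{(p-\lambda)^2}{v}\cdot\left(1-\frac{1-e^{-s}}{s}\right)\right].$$

*If (4) is restricted to extensions of degree at most two, the same bounds hold with the last factor replaced by the strictly smaller $s/(s+2)$.*

For weak effects, the relative reduction in variance is thus a product of three factors. The first requires treatment to change the outcome distribution in some way other than a linear tilt. The second requires population uptake to differ from the experimental treatment probability. The third requires enough signal within a single stratum:

| Signal per stratum, $s$ | 0.1 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| Optimal third factor | 0.05 | 0.37 | 0.57 | 0.80 | 0.90 |
| Pairwise corrections only | 0.05 | 0.33 | 0.50 | 0.71 | 0.83 |

In a balanced experiment, $\bar V$ is at least half of $\sigma^2/\{p(1-p)\}$. Strong effects are subject to no such limit.

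**Example: An Unbounded Gain.** Take $\mathcal Y=\{0,1,2\}$, $p=\lambda=1/2$, $0<\eta<1/2$, and

$$f_1=\Big(\eta,\ \frac{1-\eta}2,\ \frac{1-\eta}2\Big),\qquad f_0=\Big(1-\eta,\ \frac\eta2,\ \frac\eta2\Big).$$

Section A.5 shows that

$$V_{\rm res}=\frac12+9\eta(1-\eta),\qquad V(\omega,r)\le9\eta(1-\eta)+2\eta+\frac{4\eta(1-\eta)}{r(1-2\eta)^2}. \tag{6}$$

Hence $V/V_{\rm res}\to0$ as $\eta\to0$, for every fixed $r>0$. With $\eta=0.01$ and four expected units per stratum, the ratio is below $0.21$.

### 4.3 When Uptake May Be Confounded

The gain depends on Assumption 2. Let $R_n^{\rm conf}(\varepsilon)$ be the minimax risk over models that satisfy Assumption 1 and have the reference $m_j$, with each $f_{tj}$ within $\varepsilon$ of its reference value and

$$\big|\Pr\{D=1\mid X=j,Y(1),Y(0)\}-\lambda_j\big|<\varepsilon .$$

**Theorem 5 (The Floor under Confounding).** *Under Assumptions 1 and 3, $\liminf_n R_n^{\rm conf}(\varepsilon)/\mathcal V_n^{\rm res}\ge1$ for every fixed $\varepsilon>0$.*

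Under the identifying assumptions of Huang et al. (2021) alone, even unlimited population outcomes cannot break the residual floor at these models.

## 5 Extension: Continuous Covariates

With continuous covariates, no two units share a stratum, and corrections must compare nearby units. Let $X$ be uniform on $[0,1]^d$ in the experiment. Let the known weight function $w(x)>0$ and the reference triple $\omega(x)$ be infinitely differentiable on the closed cube, with $\omega(x)$ regular everywhere.

Let $R_n(\varepsilon,\beta)$ be the minimax risk over models that satisfy Assumptions 1–2, have the known $m(x)$, and have $(\lambda,\Delta)$ within $\varepsilon$ of the reference in the Hölder norm of order $\beta>0$.

**Theorem 6 (Smoothness Threshold).** *As $\varepsilon\to0$, both $\liminf_n nR_n(\varepsilon,\beta)$ and $\limsup_n nR_n(\varepsilon,\beta)$ converge to*

$$\int w(x)^2\,V_{\rm mix}(\omega(x))\,dx\quad\text{if }\beta>d/4,\qquad\int w(x)^2\,V_{\rm res}(\omega(x))\,dx\quad\text{if }\beta<d/4 .$$

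The exponent $d/4$ is familiar from quadratic functionals, and the proof adapts methods from that literature (Bickel and Ritov, 1988; Robins et al., 2008, 2009). There it separates two rates of convergence. Here the rate is $n^{-1/2}$ on both sides, and the threshold determines whether population outcomes can do more than remove predictable variation.

## 6 Conclusion

We have determined the local precision limit for generalizing an experiment using population outcomes without treatment labels. If uptake may be confounded, the limit is the residual floor. If uptake is ignorable, the shape of the population outcome distribution carries further information, and Theorems 2–4 give its exact value at every stratum size.

The analysis is restricted to finite-valued outcomes and known weights. The estimator is unbiased under any working model, but its precision guarantee requires an accurate one, and it can be biased if uptake is confounded. The risk results do not cover strata with $f_1=f_0$, uptake rates of exactly zero or one, or the boundary $\beta=d/4$.

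# Supplementary Materials

## A Proofs and Derivations

### A.1 Derivation of the Dual Formula

Fix a regular triple and write $\theta^0$ for its point of $\mathcal C$. The linear form $z\mapsto h^\top z$ on $\mathcal H$ has squared dual norm $\operatorname{Var}_t\{h(Y)\}/p_t$ under $G_t$. In particular,

$$\nabla\psi=\big(f_1(y)(y-\mu_1)/p_1,\ \ f_0(y)(y-\mu_0)/p_0\big),\qquad\|\nabla\psi\|^2=V_{\rm res}.$$

The tangent space of $\mathcal C$ at $\theta^0$ is

$$\mathcal T=\{((1-\lambda)z-c\Delta,\ \lambda z+c\Delta):z\in\mathcal H,\ c\in\mathbb R\}.$$

Since $\Delta\ne0$, this parametrization is injective, and $\mathcal T$ varies smoothly with $\omega$. The linear forms vanishing on $\mathcal T$ are exactly

$$(a,b)\mapsto h^\top\{\lambda a-(1-\lambda)b\},\qquad h^\top\Delta=0. \tag{A1}$$

Hence $V_{\rm mix}=\|\Pi\nabla\psi\|^2$, where $\Pi$ is the orthogonal projection onto $\mathcal T$. It is positive because $\psi$ does not vanish on $\mathcal T$.

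Every extension has $\Pi\nabla P(\theta^0)=\Pi\nabla\psi$, so $V\ge V_{\rm mix}$. Conversely, if $g=\Delta/(\Delta^\top\Delta)$, the differential of $C_{h,g}$ at $\theta^0$ is (A1). There is therefore a determinant $C^*$, depending smoothly on $\omega$, with

$$\nabla(\psi-C^*)(\theta^0)=\Pi\nabla\psi . \tag{A2}$$

Put $V(\omega,0)=V_{\rm res}$ and $V(\omega,\infty)=V_{\rm mix}$. For a finitely supported signed measure $\nu$ on $\mathcal C$ with total mass zero, write $\nu(\psi)=\int\psi\,d\nu$ and

$$I_{\omega,r}(\nu)=\frac1r\iint e^{r\langle\theta-\theta^0,\,\theta'-\theta^0\rangle}\,d\nu(\theta)\,d\nu(\theta').$$

This extends continuously to $I_{\omega,0}(\nu)=\|\int\theta\,d\nu\|^2$.

**Lemma 1 (Duality).** *Let $U\subset\mathcal C$ be the image of any open neighborhood of $(\lambda,\Delta)$. For $0\le r<\infty$,*

$$V(\omega,r)=\sup_\nu\{2\nu(\psi)-I_{\omega,r}(\nu)\},$$

*where $\nu$ ranges over such measures supported in $U$. The same holds with any positive definite forms in place of $G_1,G_0$.*

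*Proof.* Differences of points of $U$ span $\mathcal H^2$, as one sees by using two values of $\lambda$. This proves the case $r=0$.

For $r>0$, let $\mathcal F$ be the Hilbert space of entire functions on $\mathcal H^2$ with norm

$$\|P\|_{\mathcal F}^2=\sum_{k\ge0}\frac{\|\nabla^kP(\theta^0)\|^2}{k!\,r^k}.$$

By Taylor's formula, its reproducing kernel is $\mathcal K_\theta(\theta')=e^{r\langle\theta-\theta^0,\theta'-\theta^0\rangle}$. Let $\mathcal Z$ be the closed subspace of functions vanishing on $\mathcal C$. By analyticity, a function in $\mathcal F$ that vanishes on $U$ belongs to $\mathcal Z$. So $\mathcal Z^\perp$ is the closed span of $\{\mathcal K_\theta:\theta\in U\}$.

We claim that the polynomials in $\mathcal Z$ are dense in $\mathcal Z$. Multiplication by $E(\theta)=\exp(r\langle\theta^0,\theta\rangle-r\|\theta^0\|^2/2)$ is an isometry from $\mathcal F$ onto the space with kernel $e^{r\langle\theta,\theta'\rangle}$. In that space, Taylor series at the origin converge in norm. Because $\mathcal C$ is closed under scalar multiplication, each homogeneous part of a function vanishing on $\mathcal C$ also vanishes there. The functions $B/E$, with $B$ a polynomial in $\mathcal Z$, are therefore dense in $\mathcal Z$.

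Now $1/E$ is a constant times $e^{\ell}$, with $\ell$ linear in $\theta-\theta^0$. In orthonormal coordinates for $\sqrt r(\theta-\theta^0)$, a monomial of degree $k$ has norm at most $\sqrt{k!}$. Thus $\|B\ell^k\|_{\mathcal F}\le C^{k+1}\sqrt{(k+\deg B)!}$, and $\sum_kB\ell^k/k!$ converges in $\mathcal F$. Its partial sums are polynomials in $\mathcal Z$, which proves the claim.

Let $\psi_0=\psi-\psi(\theta^0)$. An extension satisfies $Q_{\omega,r}(P)=r\|P-\psi(\theta^0)\|_{\mathcal F}^2$. By the claim,

$$V=r\operatorname{dist}(\psi_0,\mathcal Z)^2=\sup_{\phi\in\mathcal Z^\perp}\{2\langle\phi,\psi_0\rangle_{\mathcal F}-\|\phi\|_{\mathcal F}^2/r\}.$$

It suffices to take $\phi=\int\mathcal K_\theta\,d\nu$ with $\nu$ finitely supported in $U$. The unit vector $\mathcal K_{\theta^0}=1$ is orthogonal to $\psi_0$. Removing the component of $\phi$ along it cannot decrease the objective, and it makes the total mass of $\nu$ zero. □

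**Lemma 2 (Uniformity).** *The function $V$ is jointly continuous in regular $\omega$ and $r\in[0,\infty]$. For any $\gamma,\varepsilon>0$, the following hold.*

*(a) There are $\varepsilon_0>0$ and finitely many extensions such that, for each $\omega\in\Omega$ and $r>0$, one of them has $Q_{\omega',r}(P)\le V(\omega,r)+\gamma$ for all $\omega'$ within $\varepsilon_0$ of $\omega$.*

*(b) There is $\bar r<\infty$ such that $V(\omega,r)\le V_{\rm mix}(\omega)+\gamma$ for all $\omega\in\Omega$ and $r>\bar r$.*

*(c) There are finitely many measures such that, for each $\omega\in\Omega$ and $r\le\bar r$, one of them has $2\nu(\psi)-I_{\omega,r}(\nu)\ge V(\omega,r)-\gamma$ and is supported on points whose parameters $(\lambda',\Delta')$ are at distance less than $\varepsilon$ from $(\lambda,\Delta)$.*

*Proof.* For $0<r\le\infty$, $V$ is an infimum of the continuous functions $Q_{\omega,r}(P)$, using (A2) at $r=\infty$. Also $V\le V_{\rm res}$, which handles $r=0$. So $V$ is upper semicontinuous. Lemma 1 gives lower semicontinuity for $r<\infty$, and $V\ge V_{\rm mix}$ gives it at $r=\infty$. Part (b) follows by compactness.

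For (a), choose at each point of $\Omega\times[0,\infty]$ an extension within $\gamma/3$ of optimal, taking $\psi$ when $r=0$. Choose a neighborhood of the point on which $Q(P)$ and $V$ each change by less than $\gamma/3$. A finite subcover and its Lebesgue number give the result. Part (c) follows in the same way from Lemma 1 on $\Omega\times[0,\bar r]$, since the support condition is open in $\omega$. □

### A.2 Proof of Proposition 1

Monotonicity follows from (4), and the limits follow from Lemma 2. By (A1), the vector (5) is a multiple of $\Delta$ exactly when $\nabla\psi\in\mathcal T$, that is, when $V_{\rm mix}=V_{\rm res}$. Otherwise (A2) gives

$$Q_{\omega,r}(\psi-uC^*)=V_{\rm res}-2u(V_{\rm res}-V_{\rm mix})+O(u^2)<V_{\rm res}$$

for small $u>0$.

When $K=2$, the space $\mathcal H$ is one-dimensional, so (5) is always a multiple of $\Delta$. When $K\ge3$, proportionality is a system of polynomial equations in $(f_1,f_0,\lambda)$. These are not identities. At $\lambda=1$, they would make $f_1-f_0$ parallel to one fixed nonzero vector for every $f_0$. Their solution set is therefore null. □

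### A.3 Proofs of Theorems 1 and 2

Let primes denote true values. Stack the strata as $Z_i=(Z_{ij})_j$ and $P=\sum_jF_jP_j$. The $Z_i$ are i.i.d. with mean $\theta'-\theta$. By Taylor's formula, $\mathbb E\hat\tau^{\rm mix}=P(\theta')$. This equals $\tau$ because every $\theta_j'\in\mathcal C$, which proves Theorem 1.

Substitute $Z_i=(\theta'-\theta)+\bar Z_i$ and apply Taylor's formula to each $\nabla^kP$. This gives

$$\hat\tau^{\rm mix}-\tau=\sum_{k=1}^L\frac1{k!\,(n)_k}\sum_{i_1,\dots,i_k\text{ distinct}}\nabla^kP(\theta')[\bar Z_{i_1},\dots,\bar Z_{i_k}].$$

Terms with different index sets are uncorrelated, so

$$\operatorname{Var}(\hat\tau^{\rm mix})=\sum_{k=1}^L\frac{\mathbb E\{\nabla^kP(\theta')[\bar Z_1,\dots,\bar Z_k]\}^2}{k!\,(n)_k}.$$

The second moment matrix of $Z_i$ is block diagonal across strata and arms. On $\mathcal N_\varepsilon$ with $\varepsilon$ small, Cauchy–Schwarz gives $\{h^\top(f_t'-f_t)\}^2\le C\varepsilon^2\operatorname{Var}_{f_t'}(h)$. In coordinates orthonormal under $\omega_j'$, the covariance of $Z_i$ is therefore dominated by the block diagonal matrix with blocks $(1+C\varepsilon^2)\mathrm{Id}/\tilde F_j$.

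This domination passes to tensor powers, and $P$ has no mixed derivatives across strata. Using $F_j^2/r_j=\tilde F_jw_j^2/n$, we obtain

$$\operatorname{Var}(\hat\tau^{\rm mix})\le\frac{n^L}{(n)_L}(1+C\varepsilon^2)^L\,\frac1n\sum_j\tilde F_jw_j^2\,Q_{\omega_j',r_j}(P_j).$$

Choose the $P_j$ from Lemma 2(a) with a small tolerance. This fixes $L$. Then choose $\varepsilon$ small. Since $V\ge\min_\Omega V_{\rm mix}>0$, Theorem 2 follows. □

*Finite population samples.* Split the population records into $n$ blocks of size $\lfloor N/n\rfloor$. Let $H_{ij}$ be the average over block $i$ of $\mathbf 1\{X=j\}(e-m_j)/F_j$, where $m_j$ is now a working value. Replace $Z_{ij}$ by $Z_{ij}+(-H_{ij},H_{ij})$.

The new vectors are i.i.d. with mean $\theta'-\theta$, even when $m_j'\ne m_j$. Block $j$ of the covariance bound increases by at most $C/(\lfloor N/n\rfloor F_j)=o(1)/\tilde F_j$, uniformly in $j$. Both proofs therefore go through, and the variance bound holds for all true triples within $\varepsilon$ of the working ones.

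### A.4 Proofs of Theorems 3 and 5

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose a family indexed by $|u|\le u_0$ has positive densities that are continuously differentiable in $u$, with mean-zero scores and Fisher information at most $\mathcal I$. Let $\Psi(u)$ be affine with slope $A$. Under the prior density $u_0^{-1}\cos^2(\pi u/2u_0)$, every estimator satisfies

$$\mathbb E\{\hat\tau-\Psi(u)\}^2\ge\frac{A^2}{\mathcal I+\pi^2/u_0^2}\ge\frac1n\left(2A-\frac{\mathcal I}n-\frac{\pi^2}{nu_0^2}\right). \tag{A3}$$

The second inequality is $A^2/x\ge2A/n-x/n^2$. We may assume that $\varepsilon$ is small.

*Step 1: Poisson sampling.* Clip the estimator to the range of $\tau$. Run it on the first $n$ units of a sample of size $\mathrm{Poisson}(n+n^{2/3})$, returning zero if there are too few units. Its risk increases by $O(e^{-cn^{1/3}})=o(\mathcal V_n)$. By Lemma 2, replacing $n$ by $n+n^{2/3}$ changes $\mathcal V_n$ by a factor $1+o(1)$. It therefore suffices to treat a $\mathrm{Poisson}(n)$ sample.

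The strata are then independent, and their sufficient statistics are Poisson counts with means $r_jp_tf_{tj}(y)$. Within stratum $j$, the likelihood ratios $\mathcal L_\theta$ against the reference satisfy

$$\mathbb E\,\mathcal L_\theta\mathcal L_{\theta'}=\exp\big(r_j\langle\theta-\theta_j,\theta'-\theta_j\rangle\big), \tag{A4}$$

with the expectation under the reference.

Fix $0<\gamma<\min_\Omega V_{\rm mix}$, and take $\bar r$ and the measures from Lemma 2. Fix a small $\kappa>0$ and set $u_0=\kappa/(C_0\max_jw_j)$, with $C_0$ a sufficiently large constant. Constants may depend on $\gamma$, $\varepsilon$ and $\Omega$, but not on $\kappa$, $j$ or $n$.

*Step 2: Small strata.* If $r_j\le\bar r$, let $\nu_j$ be the measure from Lemma 2(c), with total variation $\|\nu_j\|$. Draw the stratum's parameter, independently of the other strata, from

$$(1-\kappa)\,\mathrm{Dirac}(\theta_j)+\kappa\frac{|\nu_j|}{\|\nu_j\|}+u\,w_j\nu_j .$$

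This is a probability measure for $|u|\le u_0$. After averaging over it, the stratum's likelihood ratio is at least $1-\kappa$. Its derivative in $u$ is $w_j\int\mathcal L_\theta\,d\nu_j$. By (A4), the Fisher information is at most

$$\frac{r_jw_j^2I_{\omega_j,r_j}(\nu_j)}{1-\kappa}\le n\tilde F_jw_j^2\{I_{\omega_j,r_j}(\nu_j)+C\kappa\}.$$

The expected contribution of the stratum to $\tau$ is affine in $u$, with slope $\tilde F_jw_j^2\nu_j(\psi)$.

*Step 3: Large strata.* If $r_j>\bar r$, use the deterministic path $(\lambda_j,\Delta_j)+uw_j(\dot\lambda_j,\dot\Delta_j)$. Choose the direction so that $\theta$ has velocity $w_j\Pi\nabla\psi$ at $u=0$. These directions are bounded on $\Omega$.

The Fisher information is at most $n\tilde F_jw_j^2\{V_{\rm mix}(\omega_j)+C\kappa\}$. The effect is linear in $\Delta$, so the contribution to $\tau$ is affine with slope $\tilde F_jw_j^2V_{\rm mix}(\omega_j)$.

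*Step 4: Combining the strata.* All these models belong to $\mathcal N_\varepsilon$. Let $\Psi(u)=\mathbb E(\tau\mid u)$. By (A3) and Lemma 2(b)–(c),

$$\mathbb E\{\hat\tau-\Psi(u)\}^2\ge\mathcal V_n-(\gamma+C\kappa)\frac Wn-\frac{C\max_jw_j^2}{\kappa^2n^2}.$$

The last term is $o(W/n)$ by Assumption 3. Each small stratum leaves its reference value with probability at most $\kappa$, so

$$\mathbb E\{\tau-\Psi(u)\}^2\le C\kappa\sum_{j:\,r_j\le\bar r}F_j^2\le C\kappa\,\bar r\,\frac Wn .$$

The ratio $\mathcal V_n/(W/n)$ is bounded above and away from zero. Apply the triangle inequality in $L^2$, and bound the Bayes risk by the maximum risk. Letting $n\to\infty$, then $\kappa\to0$, then $\gamma\to0$ proves Theorem 3. □

For Theorem 5, keep $m_j$ fixed and use the straight path $\theta_j+uw_j\nabla\psi$ in every stratum. Write $f_1',f_0'$ for the resulting distributions. Make the potential outcomes independent given $X$, and set

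$$\Pr\{D=1\mid X=j,\ Y(1)=y,\ Y(0)\}=\frac{m_j(y)-(1-\lambda_j)f_0'(y)}{f_1'(y)} .$$

This probability is $\lambda_j+O(\kappa)$, and its mean under $f_1'$ is exactly $\lambda_j$. Hence $\Pr\{D=0,Y(0)=y\mid X=j\}=(1-\lambda_j)f_0'(y)$, and $Y(D)$ has distribution $m_j$. The path is admissible for small $\kappa$. Steps 1, 3 and 4 now apply with $V_{\rm res}$ in place of $V_{\rm mix}$ and $V$. □

### A.5 Proofs of Theorem 4, Corollary 1, and Equation (6)

*Theorem 4.* Let $\theta_{1l}$ and $\theta_{0l}$ be the coordinates of $a$ and $b$ in the basis $(z_l)$, so that $\theta^0_{tl}=\alpha_t\delta_l$. For $\theta$ near $\theta^0$, let the $M_{tl}$ be independent Poisson counts with the positive means $rg_{tl}\theta^0_{tl}\theta_{tl}$. Write $\tilde{\mathcal L}_\theta$ for their likelihood ratio against $\theta^0$. Under $\theta^0$,

$$\mathbb E\,\tilde{\mathcal L}_\theta\tilde{\mathcal L}_{\theta'}=e^{r\langle\theta-\theta^0,\theta'-\theta^0\rangle},\qquad \mathbb E\,\tilde{\mathcal L}_\theta S=r\,\psi(\theta).$$

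With $\phi=\int\tilde{\mathcal L}_\theta\,d\nu$, the objective in Lemma 1 becomes $(2\,\mathbb E\phi S-\mathbb E\phi^2)/r$. So $rV$ is the squared norm of the projection of $S$ onto the closed span of $\{\tilde{\mathcal L}_\theta-1:\theta\in U\}$.

On $U$ we have $\theta_{tl}=\alpha_t'\delta_l'$. Writing $M_{1+}$ and $M_{+l}$ for the margins,

$$\tilde{\mathcal L}_\theta\ \propto\ \left(\frac{\alpha_1'\alpha_0}{\alpha_1\alpha_0'}\right)^{M_{1+}}\prod_l\left(\frac{\alpha_0'\delta_l'}{\alpha_0\delta_l}\right)^{M_{+l}} .$$

The $K$ bases of these powers range over a neighborhood of $(1,\dots,1)$. Consider a square-integrable function of the margins that is orthogonal to every $\tilde{\mathcal L}_\theta$. Its probability-weighted generating function is entire and vanishes on an open set, so the function is zero almost surely.

The closed span above is therefore the space of all square-integrable, mean-zero functions of the margins. It follows that $rV=\operatorname{Var}\{\mathbb E(S\mid\text{margins})\}$. Since $\operatorname{Var}S=r\sum_{t,l}c_l^2/g_{tl}=rV_{\rm res}$, the law of total variance gives the formula.

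Finally, with the forms held fixed, (4) and Lemma 1 express $V$ as both an infimum and a supremum of continuous functions of $\theta^0$. So $V$ is continuous in $\theta^0$, which covers vanishing $\delta_l$. □

*Corollary 1.* Replace $G_t$ by $\bar G_t(z,z')=p_t\sum_yz(y)z'(y)/m(y)$, and write $\bar Q_r$ for the resulting criterion. We first show that its infimum is $\bar V(r)$. The proof of Theorem 4 applies to these forms.

Choose a basis orthonormal for $\sum_yz(y)^2/m(y)$ with all $\delta_l\ne0$. Then $g_{tl}=p_t$, and

$$\sum_lc_l^2=\sigma^2,\qquad\sum_l\delta_l^2=\chi^2,\qquad\sum_lc_l\delta_l=\mu_1-\mu_0 .$$

The table consists of $M\sim\mathrm{Poisson}(s)$ independent items. Each has independent row and column labels, with probabilities $p_t\alpha_t^2/v$ and $\delta_l^2/\chi^2$. An item contributes $AB$ to $S$, where $A=1/(p_t\alpha_t)$ and $B=c_l/\delta_l$. Direct calculation gives

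$$\operatorname{Var}A=\frac{(p-\lambda)^2}{v^2p(1-p)},\qquad\operatorname{Var}B=\frac{\sigma^2(1-\rho^2)}{\chi^2}.$$

Given the margins, row and column labels are matched by a uniform permutation. For $M\ge2$, the conditional variance of $S$ is therefore

$$\frac1{M-1}\sum_i(A_i-\bar A)^2\sum_i(B_i-\bar B)^2,$$

and for $M\le1$ it is zero. Its expectation given $M$ is $(M-1)_+\operatorname{Var}A\operatorname{Var}B$. Since $\mathbb E(M-1)_+=s-1+e^{-s}$, Theorem 4 yields $\bar V(r)$.

For degree two, multiply row $t$ of the coordinate matrix by $\sqrt{p_t}$. The inner product becomes the Frobenius product, and $\mathcal C$ is dense in the matrices of rank at most one. Rotate rows and columns so that the only nonzero entry of $\theta^0$ is $x_{11}=\sqrt{s/r}$, with rows now labeled 1 and 2.

The polynomials of degree at most two that vanish on $\mathcal C$ are the linear combinations of the $2\times2$ minors. These minors have orthogonal Hessians. Only the minors $x_{11}x_{2l}-x_{21}x_{1l}$, $l\ge2$, have nonzero gradient at $\theta^0$. If $\psi$ has coefficient $q_l$ on $x_{2l}$, subtracting $u$ times this minor replaces $q_l^2$ in $\bar Q_r$ by

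$$(q_l-u\sqrt{s/r})^2+2u^2/r .$$

The minimum is $2q_l^2/(s+2)$. Thus degree two removes the fraction $s/(s+2)$ of the variance $\sum_{l\ge2}q_l^2$ that is removable as $r\to\infty$. This fraction is strictly smaller than the optimal one because $e^{-s}>(2-s)/(2+s)$.

Lastly, $\Lambda^{-1}\bar G_t\le G_t\le\Lambda\bar G_t$. Squared norms of $k$-linear forms therefore differ by a factor of at most $\Lambda^k$, so

$$\Lambda^{-1}\bar Q_{\Lambda r}\le Q_{\omega,r}\le\Lambda\bar Q_{r/\Lambda}.$$

Take infima, and use the fact that $r\bar V(r)$ is nondecreasing. The same monotonicity holds for the degree-two formula. □

*Equation (6).* The basis $z_1=(-1,\frac12,\frac12)$, $z_2=(0,-\frac12,\frac12)$ is orthogonal for both forms. In this basis, $\Delta=(1-2\eta)z_1$, $c_1=3/2$, $c_2=1/2$, and

$$g_{11}^{-1}=g_{01}^{-1}=2\eta(1-\eta),\qquad g_{12}^{-1}=2(1-\eta),\qquad g_{02}^{-1}=2\eta .$$

This gives $V_{\rm res}$. Take $P=\psi-(a_2b_1-a_1b_2)/(1-2\eta)$. At $\theta^0$, its derivatives in $(a_1,b_1,a_2,b_2)$ are $(\frac32,\frac32,0,1)$. They contribute $9\eta(1-\eta)+2\eta$ to $Q_{\omega,r}(P)$. The second derivatives contribute

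$$\frac{(g_{12}g_{01})^{-1}+(g_{11}g_{02})^{-1}}{r(1-2\eta)^2}=\frac{4\eta(1-\eta)}{r(1-2\eta)^2}.\qquad\square$$

### A.6 Proof of Theorem 6

*Upper bounds.* Define $Z_i$ as in Section 3.2, using the reference distributions at $X_i$ and omitting the factor $\mathbf 1\{X_i=j\}/\tilde F_j$. Then $Z_i$ is bounded, and $\mathbb E(Z_i\mid X_i=x)=q(x):=\theta'(x)-\theta(x)$. The function $q$ has Hölder norm $O(\varepsilon)$.

The estimator $\int w\psi(\theta)+n^{-1}\sum_iw(X_i)\psi(Z_i)$ is unbiased. Its variance is at most $(1+C\varepsilon)n^{-1}\int w^2V_{\rm res}$. This is the upper bound for $\beta<d/4$.

For $\beta>d/4$, let $P_x=\psi-C_x^*$ be the extension in (A2). Let $B(x)=w(x)\nabla^2P_x/2$, written as a symmetric matrix in a fixed basis. With gradients evaluated at $\theta(x)$, we have exactly

$$\tau=\int w\,\psi(\theta)+\int w\,\nabla P_x[q]+\int q^\top Bq .$$

Estimate the second integral by $n^{-1}\sum_iw(X_i)\nabla P_{X_i}[Z_i]$. This is unbiased, with variance at most $(1+C\varepsilon)n^{-1}\int w^2V_{\rm mix}$.

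For the third integral, divide the cube into $J$ equal subcubes. Let $\Pi_J$ be the $L^2$ projection onto piecewise polynomials of degree at most $\lceil\beta\rceil$, with kernel $\Pi_J(x,x')$. Use

$$\frac1{n(n-1)}\sum_{i\ne i'}Z_i^\top B(X_i)Z_{i'}\,\Pi_J(X_i,X_{i'}).$$

Its bias is $-\int(Bq-\Pi_JBq)^\top(q-\Pi_Jq)=O(J^{-2\beta/d})$. Its two first-order Hoeffding projections have second moments $O(\varepsilon^2)$, because $\Pi_J$ is a contraction. Its kernel has second moment $O(J)$, because $\iint\Pi_J^2$ is the rank of $\Pi_J$. Its variance is therefore $O(\varepsilon^2/n+J/n^2)$. Choose $n^{d/(4\beta)}\ll J\ll n$ and apply the triangle inequality in $L^2$.

*Lower bound for $\beta>d/4$.* Use the path from Step 3 of Section A.4 at every $x$, with $u_0=n^{-1/4}$. It is smooth in $x$, so it is admissible for large $n$. The slope of $\tau$ is $\int w^2V_{\rm mix}$, and the Fisher information is $n\{\int w^2V_{\rm mix}+o(1)\}$. Apply (A3).

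*Lower bound for $\beta<d/4$.* We let uptake and the outcome distributions oscillate together. Each model then satisfies (1), while their average moves off the cone.

Choose $J$ equal subcubes with $n\ll J\ll n^{d/(4\beta)}$, and let $\eta=cJ^{-\beta/d}$. Then $\eta\to0$ and $n\eta^4\to\infty$. Fix a smooth function $\varphi$ with values in $[0,1]$ and compact support in $(0,1)^d$. Let $\varphi_j$ be its rescaled copy on subcube $j$, and put $\zeta=\sum_j\xi_j\varphi_j$ with independent uniform signs $\xi_j$.

Write $(\dot a,\dot b)=w\nabla\psi$ and $z=(1-\lambda)\dot b-\lambda\dot a$. For $|u|\le u_0=\eta^2$, set

$$\lambda_u=\lambda+\eta\zeta,\qquad\Delta_u=\Delta+u(\dot a+\dot b)+\frac u\eta\,\zeta z .$$

These models are admissible when $c$ is small and $n$ is large. Multiplying out $((1-\lambda_u)\Delta_u,\lambda_u\Delta_u)$ shows that its average over the signs is $\theta+u\dot\theta$, where

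$$\dot\theta=w\nabla\psi+(1-\zeta^2)(z,-z).$$

Note that $\zeta^2$ does not depend on the signs.

Condition on all $(X_i,T_i)$, whose distribution does not depend on $u$. For unit $i$ in subcube $j$, the probability of its outcome has the form $\bar f_i(u)+\xi_jo_i(u)$. This probability is bounded away from zero, and

$$\partial_u\bar f_i=O(1),\qquad o_i=O(\eta),\qquad\partial_uo_i=O(1/\eta).$$

After averaging over the signs, the subcubes are independent. Those with exactly one unit contribute at most $n\{\int\|\dot\theta\|^2+o(1)\}$ to the expected Fisher information.

A subcube with $k\ge2$ units has likelihood

$$\sum_{|A|\text{ even}}\ \prod_{i\in A}o_i\prod_{i\notin A}\bar f_i\ \ge\ C^{-k},$$

where $A$ ranges over subsets of its units. In the derivative, every factor $\partial_uo_i$ is multiplied by another factor $o_{i'}$. The derivative, and hence the information, is thus at most $C^k$ for a larger constant $C$. In expectation, these subcubes contribute at most

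$$J\sum_{k\ge2}\frac{(Cn/J)^k}{k!}=O(n^2/J)=o(n).$$

The prior information $\pi^2/\eta^4$ is also $o(n)$. The function $\Psi(u)=\mathbb E(\tau\mid u)$ is affine with slope $\int w^2V_{\rm res}$, and $\mathbb E\{\tau-\Psi(u)\}^2=O(\eta^2/J)=o(1/n)$. Finally,

$$\int\|\dot\theta\|^2\le\int w^2V_{\rm res}+C\,\mathrm{Leb}\{x\in[0,1]^d:\varphi(x)\ne1\},$$

with $C$ independent of $\varphi$. Apply (A3), let $n\to\infty$, and then choose $\varphi$ to make the last measure arbitrarily small. □
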